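# The price of flexible dimension reduction in regression with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transforming the predictors one at a time can lower the number of indices that a regression needs, at the price of a steeper link function. We find the exact order of this price. Take a regression with $D$ indices spread evenly over $p$ predictors, which are independent given a latent variable that leaves the indices nondegenerate. To reproduce it within a small fixed error from $d<D$ normalized indices of transformed predictors, a link with Lipschitz constant of order $p^{\max(d,D-d)/(2d)}$ is necessary and sufficient. Thus nothing is gained below $\sqrt p$, and at $\sqrt p$ the dimension halves. For independent predictors and additive indices, the same exchange rate governs all regressions with bounded differences of order $p^{-1/2}$. Below the threshold, flexible sliced inverse regression does not need the linearity condition. For well-conditioned Gaussian copula designs with summable correlations and evenly spread indices, we prove its consistency under coverage and sieve conditions. When the Lipschitz constant is bounded, no estimator improves the order of its bias.

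**Key words:** Entropy; Linearity condition; Optimal scoring; Structural dimension; Sufficient dimension reduction.

## 1 Introduction

The structural dimension of a regression depends on the scales in which the predictors are recorded, and a good change of scales can lower it (Cook 1998, Chapter 14). Wang et al. (2014) built a framework on this observation. For a response $Y$ and predictors $X=(X_1,\ldots,X_p)^\top$, they assume
$$Y\perp\!\!\!\perp X\mid B^\top f(X),\qquad f(X)=\{f_1(X_1),\ldots,f_p(X_p)\}^\top, \tag{1.1}$$
where $B$ is $p\times d$. Wang & Zhu (2018) estimate $f$ and $B$ together by optimal scoring. Their method, which we call flexible sliced inverse regression, combines the ideas of Li (1991) and Breiman & Friedman (1985).

Two questions remain. The first is how much dimension the transformations can remove. The second is when the method works. Its theory requires each $f_j$ to lie in a known finite-dimensional envelope, and every envelope function to have a linear regression on the true index. Wang & Zhu regard these conditions as restrictive and leave the general case open.

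If nothing is asked of the link, the first question has a degenerate answer. In the tradition of Kolmogorov (1957), every function on a cube is a function of one sum of monotone transformations; see Schmidt-Hieber (2021). His bound on the Lipschitz constant of the link, for a piecewise constant target, is exponential in $p$. At the other extreme, Wang & Zhu state a qualitative identifiability result for fixed $p$ and differentiable transformations. For statistics, what matters is how steep the link must become before an index can be dropped.

In this paper we answer this question for regressions that depend on many predictors, each of them weakly. Under a conditional independence assumption on the design, passing from $D$ indices to $d$ costs a Lipschitz constant of exact order $p^{\max(d,D-d)/(2d)}$ (Theorem 2.1). For independent predictors and regressions with bounded differences, a polynomially steep link is worth a computable number of extra additive indices and nothing more (Theorem 2.2). The threshold $\sqrt p$ also governs the second question. Below it, for a class of Gaussian copula designs, the linearity condition holds approximately for all additive functions at once (Theorem 2.3), and flexible sliced inverse regression is consistent under coverage (Theorem 2.4).

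Several earlier ideas enter the proofs. Packing many integer sums into one is a classical device in circuit complexity; see, for example, Beigel (1994). Braverman et al. (2020) show that a streaming algorithm needs order $\log p$ bits to approximate a sum of $p$ signs. Here the constant in front of the logarithm determines the exponent, and we need its exact value. Our use of the Hoeffding decomposition on subsets of predictors follows Dembo et al. (2001) and Johnson (2020). Lemma 4.2 is a relative of the projection inequality of Johnson & Barron (2004), which needs a finite Poincaré constant and finite Fisher information. Ours needs neither, but it involves the Lipschitz constant. Hall & Li (1993) obtain approximate linearity for linear functions of the predictors and most directions. Wang, Nichani & Lee (2024) obtain a related approximate Stein identity for one polynomial feature of a Gaussian vector.

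## 2 Methodology

### 2.1 The slope of a reduction

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|=(E|V|^2)^{1/2}$. The numbers $K,d,D$ and $R\ge1$ are fixed. Positive constants $c,C$ may change from line to line, but never depend on $p$ or on the sample size $n$.

Divide the range of $Y$ into $K$ slices, let $\phi(Y)$ be the vector of slice indicators, and put $m(X)=E\{\phi(Y)\mid X\}\in[0,1]^K$.

An *additive $d$-index* is a sum $S=\sum_j s_j(X_j)$ with square-integrable components in $\mathbb R^d$. It is a *transformed $d$-index* if $s_j=b_jf_j$ with $b_j\in\mathbb R^d$ and $f_j$ scalar, as in (1.1). It is *normalized* if $\operatorname{tr}\operatorname{cov}(S)\le1$. The *slope* of a link $G:\mathbb R^d\to\mathbb R^K$ is its Lipschitz constant. Define
$$\Lambda_d(m,\epsilon)=\inf\{\text{slope of }G:\ \|m(X)-G(S)\|\le\epsilon\},$$
where $S$ ranges over normalized transformed $d$-indices and $\inf\emptyset=\infty$. Define $\Lambda_d^+(m,\epsilon)$ in the same way with additive $d$-indices. Then $\Lambda_d^+\le\Lambda_d$, with equality when $d=1$. No smoothness or monotonicity is imposed on the transformations. Clipping does not increase slopes or errors, so links may be taken to have values in $[0,1]^K$.

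### 2.2 How far the dimension can be reduced

For $1\le d<D$, put
$$\gamma(d,D)=\frac{\max(d,D-d)}{2d}.$$

**Theorem 2.1.** *Let $G_0:\mathbb R^D\to[0,1]^K$ be Lipschitz and let $1\le d<D$. Suppose that $m=G_0(U)$, where $U=\sum_jb_jf_{0j}(X_j)$, $\|f_{0j}\|\le1$, $\sum_j|b_j|^2\le R$ and $\|U\|\le R$.*

*(i) For every distribution of $X$ and $0<\epsilon\le1$,*
$$\Lambda_d(m,\epsilon)\le C(p/\epsilon^6)^{\gamma(d,D)}.$$

*(ii) Assume also that*

- *(C1) $G_0$ is not invariant under the translations along any line;*
- *(C2) $\sum_jE|b_jf_{0j}(X_j)|^4\le R/p$;*
- *(C3) there is a random element $\Xi$ given which $X_1,\ldots,X_p$ are independent, and $P\{\operatorname{cov}(U\mid\Xi)\succeq R^{-1}I_D\}\ge R^{-1}$.*

*Then there are $\epsilon_0>0$ and $p_0$ such that, for $p\ge p_0$,*
$$\Lambda_d^+(m,\epsilon_0)\ge c\,p^{\gamma(d,D)}.$$

*All constants depend only on $G_0$ and $R$.*

Condition (C1) says that $G_0$ uses all $D$ indices, and (C2) says that they are spread over the predictors. Condition (C3) covers independent predictors. It also covers Gaussian and multivariate $t$ copulas with eigenvalues bounded below, provided the indices are nondegenerate; see Example 3.1.

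**Corollary 2.1.** *Consider a sequence of regressions $m_p$ satisfying the conditions of Theorem 2.1(ii), and fix $a\ge0$ and a sufficiently small $\epsilon>0$. The least $d\ge1$ for which $\Lambda_d(m_p,\epsilon)=O(p^a)$ is*
$$D\quad\text{if }a<\tfrac12,\qquad\qquad\Big\lceil\frac{D}{1+2a}\Big\rceil\quad\text{if }a\ge\tfrac12.$$

For $D=6$, reduction to five, four or three indices costs the same order $p^{1/2}$. Two indices cost $p$, and one costs $p^{5/2}$.

**Remark 2.1.** The transformations used in part (i) are nondecreasing step functions of the $f_{0j}$. They can be replaced by smooth, strictly increasing functions of the $f_{0j}$ at an arbitrarily small extra error. A fully nonlinear reduction could simply label the cells of a grid for $U$, with a slope independent of $p$. The whole factor $p^{\gamma(d,D)}$ is therefore the price of transforming one predictor at a time.

The next theorem assumes no index structure. Put
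$$D(d,a)=d\quad(0\le a<\tfrac12),\qquad D(d,a)=\lfloor d(1+2a)\rfloor\quad(a\ge\tfrac12).$$

**Theorem 2.2.** *For each $p$, let the predictors be independent. Let $m_p$ take values in $[0,1]^K$ and satisfy $|m_p(x)-m_p(x')|\le R/\sqrt p$ whenever $x$ and $x'$ differ in one coordinate. For $d\ge1$ and $a\ge0$, the following are equivalent as $p\to\infty$:*

*(a) $\Lambda_d^+(m_p,\epsilon)=O(p^a)$ for every $\epsilon>0$;*

*(b) $\Lambda^+_{D(d,a)}(m_p,\epsilon)=O(1)$ for every $\epsilon>0$.*

Thus, within this class, a single transformed index with slope $O(p^a)$ approximates exactly the same regressions as $\lfloor1+2a\rfloor$ additive indices with bounded slope. Slopes between $1$ and $p^a$ with $a<1/2$ add nothing.

### 2.3 Algorithm

We turn to estimation from a random sample of size $n$. Let $\mathcal G_j$ be a space of functions of $X_j$ that contains the constants and has dimension at most $q$. Let $\hat\pi$ be the vector of slice proportions, $\hat\Pi=\operatorname{diag}(\hat\pi)$, and $\|\cdot\|_n$ the empirical $L^2$ norm.

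Call $\mu=\sum_j\beta_jf_j(X_j)$ *feasible* if $\beta_j\in\mathbb R^K$ and each $f_j\in\mathcal G_j$ has sample mean zero. When all $K$ scores are used, they can be rotated out of the criterion (2.4) of Wang & Zhu (2018). Up to constants, what remains is
$$\mathrm{RSS}(\mu)=\big\|\hat\Pi^{-1/2}\{\phi(Y)-\hat\pi\}-\mu\big\|_n^2,$$
to be minimized over feasible $\mu$. The problem is not convex, but a global minimum will not be needed.

1. Minimize RSS over all additive functions with components in $\mathcal G_j^K$. Write the least squares fit as $\mu^{\rm LS}=\sum_j\mu_j^{\rm LS}$, with components of sample mean zero.
2. Project each $\mu_j^{\rm LS}$ on its first sample principal axis. The sum $\mu^0$ of these projections is feasible.
3. Let $\hat\mu$ be any feasible function with $\mathrm{RSS}(\hat\mu)\le\mathrm{RSS}(\mu^0)$. It may be $\mu^0$, the output of a descent algorithm started there, or a global minimizer.
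4. Let $\hat d$ be the number of sample principal components of $\hat\mu$ whose standard deviation exceeds a threshold $t_n$. Collect them in $\hat S=\sum_j\hat b_j\hat f_j(X_j)$.

### 2.4 Theoretical properties

We use the following condition on the design.

- (C4) $X_j=\psi_j(Z_j)$ for arbitrary measurable $\psi_j$, where $Z\sim N(0,\Sigma)$ and the correlation matrix satisfies $\Sigma\succeq R^{-1}I_p$ and $\max_j\sum_k|\Sigma_{jk}|\le R$.

Neither $\psi_j$ nor $\Sigma$ is known, and the transformations in the regression need not be the ones that normalize the predictors. Independent predictors with arbitrary distributions satisfy (C4).

For an additive index with centered components, let $\tau>0$ be any number such that
$$\sum_jE(|s_j|-\tau)_+^2\le\tau^2. \tag{2.1}$$
Suppose $s_j=b_jf_j$ with $|b_j|=O(p^{-1/2})$ uniformly in $j$. Then $\tau$ can be taken of order $p^{-1/2}$ for uniformly bounded $f_j$. The order is $p^{-1/2}\log p$ for uniformly sub-exponential $f_j$, and $p^{-1/4}$ under bounded fourth moments.

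Let $P_{\mathcal H}$ be the orthogonal projection on the space $\mathcal H$ of all centered, square-integrable additive functions.

**Theorem 2.3.** *Assume (C4). Let $S$ be an additive $d$-index with centered components, $\operatorname{cov}(S)=I_d$, and $\tau$ as in (2.1). For every bounded $F:\mathbb R^d\to\mathbb R$ with slope at most $L$,*
$$\big\|P_{\mathcal H}F(S)-\operatorname{cov}\{F(S),S\}\,S\big\|\le CL\tau,$$
*where $C$ depends only on $d$ and $R$.*

Equivalently, for every $U\in\mathcal H$, the nonlinear part of $E(U\mid S)$ has covariance at most $CL\tau\|U\|$ with $F(S)$ in absolute value. This holds for every index, and no envelope appears in it.

For estimation we add two conditions.

- (C5) $m=G(S)$, where $S=\sum_jb_jf_{0j}(X_j)$ has centered components, $\operatorname{cov}(S)=I_d$, and $G$ has slope at most $L$. Every slice has probability at least $1/R$. The $d$-th singular value of $\operatorname{cov}\{\phi(Y),S\}$ is at least $1/R$.
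- (C6) $\sup g^2\le Rq\|g\|^2$ for all $j$ and all $g\in\mathcal G_j$.

The last part of (C5) is the coverage condition. Condition (C6) is the usual one for spline spaces. The $f_{0j}$ need not belong to the envelopes, and we put
$$\rho_n^2=\sum_j|b_j|^2\inf_{g\in\mathcal G_j}\|f_{0j}-g\|^2,\qquad\delta_n=L\tau+\rho_n+(pq/n)^{1/2}.$$
The quantities $p,q,L,\tau$ may all vary with $n$.

**Theorem 2.4.** *Assume (C4)–(C6), $pq\log(2pq)=o(n)$ and $\delta_n\to0$. Let $t_n\to0$ with $t_n/\delta_n\to\infty$. Then $P(\hat d=d)\to1$, and for some random $d\times d$ matrix $M$,*
$$\sum_j\operatorname{tr}\operatorname{cov}\{M\hat b_j\hat f_j(X_j)-b_jf_{0j}(X_j)\}+\operatorname{tr}\operatorname{cov}(M\hat S-S)=O_P(\delta_n^2).$$
*The covariances refer to a new observation.*

When $\tau$ is of order $p^{-1/2}$, the bias $L\tau$ vanishes as soon as $L=o(\sqrt p)$. The next result shows that this term is not a defect of the method.

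**Proposition 2.1.** *There are absolute constants $c$ and $R$ with the following property. For all $n\ge2$ and $p,L\ge R$, there are two single-index models with the same independent predictors and the same envelopes, satisfying (C4)–(C6) with $\tau=R/\sqrt p$ and $\rho_n=0$. Their samples of size $n$ are within total variation distance $1/2$, and their indices satisfy*
$$\{1-\operatorname{corr}^2(S_0,S_1)\}^{1/2}\ge c\max\Big[\frac1{\sqrt p},\ \min\Big\{1,\frac{L}{\sqrt{p\log n}}\Big\}\Big].$$

By the two-point testing bound, every estimator misses the index by an angle of this order, with probability at least $1/4$, in one of the two models. So for bounded $L$ the order of the bias is optimal. For growing $L$, a factor $\sqrt{\log n}$ separates the two bounds.

**Remark 2.2.** The lower bounds and the consistency result concern many weak predictors. Theorem 2.4 does not give consistency for an index dominated by a few predictors. It also retains the coverage condition, so it does not treat jointly symmetric links.

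## 3 Examples

**Example 3.1.** Let the $f_{0j}$ be strictly monotone, and let $f_0(X)\sim N(0,\Sigma)$ with $\Sigma_{jk}=0.5^{|j-k|}$. Take the link used in the simulations of Wang & Zhu (2018),
$$Y=\frac{U_1}{(U_2+1.5)^2+0.5}+0.5\varepsilon,\qquad\varepsilon\sim N(0,1),$$
with $\varepsilon$ independent of $X$ and $K\ge2$ interval slices. Let the two coefficient vectors be orthonormal, with entries $O(p^{-1/2})$.

Since $\Sigma\succeq I_p/3$, we can write $f_0(X)=\Xi+W/2$ with $W\sim N(0,I_p)$ independent of $\Xi$. This gives (C3), and the other conditions are immediate. Hence this two-index regression can be approximated to any fixed accuracy by a single transformed index with slope $O(\sqrt p)$. For small errors, no smaller order will do. The same holds for a standardized $t_5$ design, after adding the radial variable to $\Xi$.

**Example 3.2.** Let $p$ be even, let the $X_j$ be independent random signs, and let
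$$m_p=\tfrac12+\tfrac12\sin\Big(p^{-1/2}\sum_{j\le p/2}X_{2j-1}X_{2j}\Big).$$
In the proof of Theorem 2.2 with $k_0=2$, the operator $\mathbf N\mathbf N^\top$ is a multiple of $I_p$ whose trace is bounded away from zero. Thus (4.7) fails for every $D$. No fixed number of additive indices with polynomial slope approximates this regression arbitrarily well.

## 4 Appendix

A square-integrable function $F$ of independent variables has an orthogonal Hoeffding decomposition $F=\sum_IF_I$, and conditioning on the variables in $A$ retains the terms with $I\subset A$ (Efron & Stein 1981). In particular,
$$\sum_j\|E(F\mid X_j)-EF\|^2\le\|F\|^2. \tag{4.1}$$
For an additive index we write $S_A=\sum_{j\in A}s_j$.

**Lemma 4.1.** *Let $d<D$. Let $U=\sum_ju_j$ be an additive $D$-index with $\|U\|\le R$, and let $G_0:\mathbb R^D\to[0,1]^K$ have slope at most $R$. Then $\Lambda_d^+\{G_0(U),\epsilon\}\le C(p/\epsilon^6)^{\gamma(d,D)}$ for $0<\epsilon\le1$. If $U$ is as in Theorem 2.1, the same bound holds for $\Lambda_d$.*

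*Proof.* Put $r=\max(d,D-d)$. Append zeros so that $U=(U^{(1)},U^{(2)})\in\mathbb R^r\times\mathbb R^d$. Let $0<\eta\le1$ and $h=\eta^2/\sqrt p$.

We round a number $z$ to a grid $w\mathbb Z$ by $w\lfloor z/w+\omega\rfloor$, with $\omega$ uniform on $[0,1)$. The result has mean $z$ and variance at most $w^2$. In the additive case, round each coordinate of $u_j^{(1)}$ to $h\mathbb Z$. In the transformed case, round $f_{0j}$ to $\eta\mathbb Z$ and each coordinate of $b_j^{(1)}$ to $\eta p^{-1/2}\mathbb Z$. Use an independent $\omega$ for each function and coefficient.

Given $X$, the errors in different summands are independent and centered. Their total variance has expectation at most $C\eta^2$. Some choice of the $\omega$'s therefore gives an index $\tilde U$ of the same type as $U$, with $\|\tilde U-U\|\le C\eta$ and $\tilde U^{(1)}\in h\mathbb Z^r$.

Put $t=1/\eta$ and $M=2t/h$. There is a $d\times r$ matrix $V$ with $|V|\le C$ such that
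$$|Vz|\ge c_0M^{1-r/d}\qquad(z\in\mathbb Z^r,\ 0<|z|\le M).$$
For $r=d$, take the identity. For $r>d$, a standard Gaussian matrix works with positive probability, because $P(|Vz|\le w)\le C(w/|z|)^d$ and $\sum_{0<|z|\le M}|z|^{-d}\le CM^{r-d}$.

Let $\kappa=c_0M^{-r/d}/2$ and $\Psi(u)=Vu^{(1)}+\kappa u^{(2)}$. On $\mathcal K=\{u\in h\mathbb Z^r\times\mathbb R^d:|u|\le t\}$ we have $|\Psi(u)-\Psi(v)|\ge\kappa|u-v|$. This is clear if $u^{(1)}=v^{(1)}$. Otherwise the left side is at least $4t\kappa-2t\kappa$, while $|u-v|\le2t$.

Extend $G_0\circ\Psi^{-1}$ coordinatewise from $\Psi(\mathcal K)$ to a link $G:\mathbb R^d\to[0,1]^K$ of slope at most $C/\kappa$. Then
$$\|G\{\Psi(\tilde U)\}-G_0(U)\|\le C\eta+CP(|\tilde U|>t)^{1/2}\le C\eta.$$
As $\Psi$ is linear, $\Psi(\tilde U)$ is a $d$-index of the same type as $U$, and its norm is at most $C$. Normalize it, take $\eta=c\epsilon$, and note that $1/\kappa\le C(\sqrt p/\eta^3)^{r/d}$. ∎

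Fix a Schwartz function on $\mathbb R^d$ with integral one and Fourier transform supported in $[-d^{-1/2},d^{-1/2}]^d$. For a bounded $F$ of slope at most $L$, let $F_\tau$ be its convolution with this kernel rescaled to width $\tau$. Then
$$\sup|F_\tau|\le C\sup|F|,\qquad\sup|F_\tau-F|\le CL\tau,\qquad\sup|\nabla^rF_\tau|\le CL\tau^{1-r}\quad(r\ge1). \tag{4.2}$$
Here $C$ depends only on $d$. The last bound follows from Bernstein's inequality: a bounded function with spectrum in $[-w,w]^d$ has partial derivatives at most $w$ times its supremum.

**Lemma 4.2.** *Let the $X_j$ be independent, let $X'$ be an independent copy of $X$, and let $S$ be any additive $d$-index. Put $\Delta_j=s_j(X_j)-s_j(X_j')$, $g_j(X_j)=E\{F_\tau(S)\mid X_j\}$ and $J=E\nabla F_\tau(S)$. Then*
$$\sum_jE\big[\{g_j(X_j)-g_j(X_j')-J^\top\Delta_j\}^2\,1(|\Delta_j|\le\tau)\big]\le CL^2\tau^2.$$

*Proof.* Let $F_j(v)=EF_\tau(v+S-s_j)$. Then $\nabla^rF_j(s_j)=E\{\nabla^rF_\tau(S)\mid X_j\}$, so (4.1) and (4.2) give
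$$\sum_j\|\nabla^rF_j(s_j)-E\nabla^rF_\tau(S)\|^2\le CL^2\tau^{2-2r}\qquad(r\ge1). \tag{4.3}$$

Write $s_j'=s_j(X_j')$. When $|\Delta_j|\le\tau$, all derivatives of $\varphi(t)=F_j(s_j'+t\Delta_j)$ are bounded by $CL\tau$. The remainder in the Euler–Maclaurin formula for $\int_0^1\varphi'$ therefore tends to zero, and
$$\varphi'(0)=\varphi(1)-\varphi(0)+\sum_{r\ge1}\frac{\mathcal B_r}{r!}\{\varphi^{(r)}(1)-\varphi^{(r)}(0)\}.$$
Here the Bernoulli numbers satisfy $\mathcal B_1=-1/2$ and $|\mathcal B_r|/r!\le C(2\pi)^{-r}$. Consequently
$$|g_j(X_j)-g_j(X_j')-J^\top\Delta_j|\le\tau|\nabla F_j(s_j')-J|+C\sum_{r\ge1}\Big(\frac\tau{2\pi}\Big)^r|\nabla^rF_j(s_j)-\nabla^rF_j(s_j')|.$$
Minkowski's inequality and (4.3) finish the proof. ∎

For laws on $\mathbb R^{2D}$, let $\varrho(P,P')$ be the supremum of $|\int\varphi\,d(P-P')|$ over functions whose derivatives of orders zero to three are bounded by one. Let $P_\Gamma$ be the law of $(N',N+N')$, where $N$ and $N'$ are independent $N(0,\Gamma)$ vectors. Its two halves have mutual information $(D/2)\log2$.

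**Lemma 4.3.** *Suppose that $R^{-1}I_D\preceq\Gamma\preceq RI_D$. There are $C$ and $\theta\in(0,1]$, depending only on $D$ and $R$, such that under any law $P$ the two halves have mutual information at least $(D/2)\log2-C\varrho(P,P_\Gamma)^\theta$.*

*Proof.* Let $\eta=\varrho(P,P_\Gamma)$, and let $P^\otimes$ denote the product of the two marginals. Replacing one marginal at a time gives $\varrho(P^\otimes,P_\Gamma^\otimes)\le2\eta$. By the variational formula for relative entropy, the mutual information is at least
$$\int\varphi\,dP-\int(e^\varphi-1)\,dP^\otimes$$
for every bounded $\varphi$.

Take $\varphi=\chi_r\ell$. Here $\ell=\log(dP_\Gamma/dP_\Gamma^\otimes)$ is quadratic, and $\chi_r$ is a smooth cutoff with values in $[0,1]$, equal to one on the ball of radius $r\ge1$ and to zero outside radius $2r$. Since $e^\varphi\le e^\ell+1(|v|>r)$, the displayed expression at $P_\Gamma$ is at least $(D/2)\log2-Ce^{-cr^2}$. Passing to $P$ costs at most $Ce^{Cr^2}\eta$. Choose $r^2=\max\{1,c'\log(1/\eta)\}$ with $c'$ small. ∎

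The following proposition is the core of the lower bounds.

**Proposition 4.1.** *Let the $X_j$ be independent and $d<D$. Let $U=\sum_ju_j$ be an additive $D$-index with centered components and $\sum_jE|u_j|^4\le R/p$. Let $S$ be an additive $d$-index with $\operatorname{tr}\operatorname{cov}(S)\le R$. Suppose that $F:\mathbb R^d\to\mathbb R^D$ has slope $L$, that $|F|\le R$, and that the least singular value of $\operatorname{cov}\{F(S),U\}$ is at least $1/R$. Then $L\ge cp^{\gamma(d,D)}$, where $c$ depends only on $d,D,R$.*

*Proof.* Note that $\|U\|^2=\sum_jE|u_j|^2\le\sqrt R$.

*Step 1: $L\ge c\sqrt p$.* Apply Lemma 4.2 to each coordinate of $F$, so that $J$ is now $D\times d$. Let primes denote evaluation at $X'$. Then
$$\operatorname{cov}\{F_\tau(S),U\}=\tfrac12\sum_jE(g_j-g_j')(u_j-u_j')^\top.$$
The contribution of the events $|\Delta_j|\le\tau$ is within $CL\tau$ of
$$\tfrac12J\sum_jE\{\Delta_j(u_j-u_j')^\top1(|\Delta_j|\le\tau)\},$$
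a matrix of rank at most $d$. By Hölder's inequality and (4.1), the remaining contribution is at most
$$C\Big(\sum_jE|u_j|^4\Big)^{1/4}\Big\{\sum_jP(|\Delta_j|>\tau)\Big\}^{1/4}\le C(p\tau^2)^{-1/4}.$$
With (4.2), this gives $1/R\le CL\tau+C(p\tau^2)^{-1/4}$. Take $\tau$ to be a large constant multiple of $p^{-1/2}$.

It remains to prove $L\ge cp^{(D-d)/(2d)}$. We show that the entropy of a partial sum of $S$ grows by nearly $(D/2)\log2$ each time the number of summands doubles, although $S$ has only $d$ coordinates.

*Step 2: smoothing.* Put $\sigma=c_1/L$, which is bounded by Step 1. Let $t_j=s_j+\sigma p^{-1/2}\zeta_j$, where the $\zeta_j$ are new independent $N(0,I_d)$ vectors. Put $T_A=\sum_{j\in A}t_j$ and $T=\sum_jt_j$. For small $c_1$, the least singular value of $\operatorname{cov}\{F(T),U\}$ is at least $1/(2R)$. Define
$$\Phi_A=E\{F(T)\mid(X_j,\zeta_j)_{j\in A}\}-EF(T),$$
and now write $g_j=\Phi_{\{j\}}$. By independence, $\Phi_A$ is a function of $T_A$.

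A uniformly random set $A$ of size $k$ contains a given set $I$ with probability at most $(k/p)^{|I|}$. Hence the Hoeffding decomposition gives
$$E\Big|\Phi_A-\sum_{j\in A}g_j\Big|^2\le R^2(k/p)^2. \tag{4.4}$$

*Step 3: making the $g_j$ bounded.* Let $Q_j\in\mathbb Z^D$ be the coordinatewise nearest integer vector to $\sqrt p\,g_j/M$, with $M\ge1$. Put $\mu_j=E(g_j\mid Q_j)$ and $\bar g_j=g_j-\mu_j$. Then $|\bar g_j|\le CM/\sqrt p$, and (4.1) gives
$$\sum_jP(Q_j\ne0)\le\sum_jE|Q_j|^2\le Cp/M^2.$$
The Shannon entropy of an integer vector satisfies $\operatorname{Ent}(Q_j)\le E|Q_j|^2+C$. So $p^{-1}\sum_j\operatorname{Ent}(Q_j)\le C$.

Let $\mu_j^0$ be the value of $\mu_j$ on $\{Q_j=0\}$, or zero if that event is null. On $\{Q_j\ne0\}$ we have $|\mu_j-\mu_j^0|\le(1+\sqrt D)|\mu_j|$. Since $Eu_j=0$, Hölder's inequality gives
$$\Big|\sum_jE\mu_ju_j^\top\Big|\le C\sum_jE\{|\mu_j||u_j|1(Q_j\ne0)\}\le CM^{-1/2}.$$
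Also $\operatorname{cov}\{F(T),U\}=\sum_jEg_ju_j^\top$. We may therefore fix a constant $M$ for which $\sum_jE\bar g_ju_j^\top$ has least singular value at least $1/(4R)$. By the Cauchy–Schwarz inequality and (4.1),
$$cI_D\preceq\Gamma:=\sum_jE\bar g_j\bar g_j^\top\preceq CI_D.$$

*Step 4: entropy at the two ends.* Let $Q=(Q_1,\ldots,Q_p)$. Given $Q$, the pairs $(X_j,\zeta_j)$ remain independent. Let $\operatorname{ent}$ denote differential entropy, and let $H_k$ be the average of $\operatorname{ent}(T_A\mid Q)$ over sets of size $k$.

We have $\operatorname{ent}(t_j\mid Q)\ge\operatorname{ent}(\sigma p^{-1/2}\zeta_j)-\operatorname{Ent}(Q_j)$. Moreover, $T_A$ has bounded covariance. Thus
$$H_1\ge d\log(\sigma/\sqrt p)-C,\qquad H_k\le C\quad(k\le p). \tag{4.5}$$

*Step 5: doubling.* Let $2k\le p$, and let $(A,A')$ be a uniformly random pair of disjoint sets of size $k$. Then
$$H_{2k}-H_k=I(T_{A'};T_{A\cup A'}\mid Q,A,A').$$
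For any set $B$, put
$$V_B=(p/k)^{1/2}\Big(\Phi_B-\sum_{j\in B}\mu_j\Big),\qquad W_B=(p/k)^{1/2}\sum_{j\in B}\bar g_j.$$
Given $Q$, the vector $V_B$ is a function of $T_B$. By data processing,
$$H_{2k}-H_k\ge I(V_{A'};V_{A\cup A'}\mid Q,A,A').$$
By (4.4), the pair $(V_{A'},V_{A\cup A'})$ is within $C(k/p)^{1/2}$ in $L^2$ of $(W_{A'},W_A+W_{A'})$.

Given $(Q,A,A')$, the vectors $W_A$ and $W_{A'}$ are independent. Each is a sum of $k$ independent centered terms bounded by $Ck^{-1/2}$. The conditional covariance of $W_A$ is
$$\Gamma_A=\frac1k\sum_{j\in A}p\operatorname{cov}(g_j\mid Q_j).$$
Its terms are bounded, independent given $A$, and sampled without replacement, and its mean is $\Gamma$. Hence $E|\Gamma_A-\Gamma|\le Ck^{-1/2}$.

Lindeberg's replacement argument bounds the $\varrho$-distance between the conditional law of $(W_{A'},W_A+W_{A'})$ and $P_\Gamma$ by $C(k^{-1/2}+|\Gamma_A-\Gamma|+|\Gamma_{A'}-\Gamma|)$. So the conditional law of $(V_{A'},V_{A\cup A'})$ is at expected $\varrho$-distance at most $C\{k^{-1/2}+(k/p)^{1/2}\}$ from $P_\Gamma$. Lemma 4.3 and Jensen's inequality yield
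$$H_{2k}-H_k\ge\frac D2\log2-C\{k^{-\theta/2}+(k/p)^{\theta/2}\}.$$

Sum over the powers of two with $2k\le p$. The errors form two geometric series with bounded sums. Together with (4.5), this gives
$$d\log(\sqrt p/\sigma)\ge\frac D2\log p-C.$$
Since $\sigma=c_1/L$, we obtain $L\ge cp^{(D-d)/(2d)}$. ∎

**Proof of Theorem 2.1.** Part (i) is contained in Lemma 4.1. Suppose that (ii) fails. Then there is a sequence of regressions satisfying its conditions, with $p\to\infty$, together with normalized additive $d$-indices $S$ and links $G$ of slope $o(p^{\gamma(d,D)})$, such that $\|G_0(U)-G(S)\|\to0$.

Write $u_j=b_jf_{0j}$. By Markov's inequality and (C3), we can fix a value of $\Xi$ with two properties. First, $\operatorname{cov}(U\mid\Xi)\succeq R^{-1}I_D$. Second, each of
$$|U|^2,\qquad|S-ES|^2,\qquad\sum_j|u_j|^4,\qquad|G_0(U)-G(S)|^2$$
has conditional mean at most $5R$ times its unconditional mean. Work under this conditional law, for which the predictors are independent. Recenter the components, so that $U=\nu+\sum_ju_j$ with $|\nu|\le C$.

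Put each predictor in a set $A$ independently with probability $1/2$. The mean of $|\operatorname{cov}(U_A)-\operatorname{cov}(U)/2|^2$ is at most $\sum_jE|u_j|^4\to0$. So we can fix sets with $|A|\ge p/3$ for which, along a subsequence, $\nu$ converges and both $\operatorname{cov}(U_A)$ and $\operatorname{cov}(U_{A^c})$ tend to some $\Gamma\succ0$. By Lyapunov's theorem, both sums converge in distribution to $N\sim N(0,\Gamma)$.

Let $\bar G(v)=EG_0(v+N)$. The gradients $\nabla\bar G_l(v)$, over $l\le K$ and $v\in\mathbb R^D$, span $\mathbb R^D$. Otherwise $\bar G$ would be invariant along a line. So would $G_0$, because Gaussian convolution is injective on bounded continuous functions, and this contradicts (C1). Choose $(l_i,v_i)$, $i\le D$, with linearly independent gradients.

Every neighbourhood of $v_i$ contains $\nu+U_{A^c}$ with probability bounded away from zero. The conditional mean squared error given $X_{A^c}$ tends to zero in probability. Hence there are values $z_i$ of $X_{A^c}$, depending on $p$, for which $\nu+U_{A^c}(z_i)\to v_i$ and the conditional error tends to zero. Put $F_i(s)=G_{l_i}\{s+S_{A^c}(z_i)\}$. Then $\|F_i(S_A)-G_{0,l_i}(v_i+U_A)\|\to0$. By uniform integrability and Gaussian integration by parts,
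$$E\{F_i(S_A)U_A\}\to E\{G_{0,l_i}(v_i+N)N\}=\Gamma\nabla\bar G_{l_i}(v_i).$$
So $\operatorname{cov}\{F(S_A),U_A\}$ has a nonsingular limit. Proposition 4.1, applied to the predictors in $A$, contradicts the assumed slope. ∎

**Proof of Corollary 2.1.** Clearly $\Lambda_D=O(1)$. For $d<D$, Theorem 2.1 shows that $\Lambda_d=O(p^a)$ if and only if $\gamma(d,D)\le a$. This means $a\ge1/2$ and $d\ge D/(1+2a)$. ∎

**Proof of Theorem 2.2.** Write $D=D(d,a)$ and $m=m_p$. If $D=d$, then (b) implies (a) trivially. Otherwise $\gamma(d,D)\le a$, and the implication follows from Lemma 4.1.

Now assume (a). Since $a<\gamma(d,D+1)$, a diagonal argument gives normalized additive $d$-indices $S$ and links $G$ of slope $o(p^{\gamma(d,D+1)})$ with $\|m-G(S)\|\to0$. Let $E_j$ denote integration over $X_j$ alone, so that $|m-E_jm|\le R/\sqrt p$.

*Step 1: restrictions of $m$.* Let $|A|\ge p/3$. For a value $z$ of $X_{A^c}$ and $l\le K$, let $g^{z,l}\in\mathcal H$ be the first-order Hoeffding part of $m_l(\cdot,z)$. Its components are bounded by $R/\sqrt p$.

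Draw $D+1$ independent pairs $(z_i,l_i)$, with $z_i$ distributed as $X_{A^c}$ and $l_i$ uniform. Put $U=(g^{z_i,l_i})_{i\le D+1}$, let $\mathbf G$ be its covariance matrix given the pairs, and put $F_i(s)=G_{l_i}\{s+S_{A^c}(z_i)\}$. Then $\operatorname{cov}\{F(S_A),U\}-\mathbf G\to0$ in probability, uniformly in $A$. By Proposition 4.1, the least eigenvalue of $\mathbf G$ tends to zero in probability. Since $\mathbf G$ is bounded, $E\det\mathbf G\to0$.

Let $e_k$ denote the $k$-th elementary symmetric function, applied to the eigenvalues when its argument is an operator. The Cauchy–Binet formula gives $E\det\mathbf G=(D+1)!\,e_{D+1}\{E(g^{z,l}\otimes g^{z,l})\}$. Thus, uniformly over $|A|\ge p/3$,
$$e_{D+1}\{E(g^{z,l}\otimes g^{z,l})\}\to0. \tag{4.6}$$

*Step 2: a common subspace.* Fix an integer $k_0$. Choose an orthonormal basis $\{\chi_\alpha\}$ of $\mathcal H$ in which each element depends on one predictor $j(\alpha)$. Let $\beta$ index the pairs consisting of a number $l\le K$ and a product $\chi_\beta$ of fewer than $k_0$ basis functions from distinct predictors, the empty product included. Define
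$$\mathbf N_{\alpha\beta}=E(m_l\chi_\alpha\chi_\beta)$$
if $\chi_\beta$ does not involve $j(\alpha)$, and $\mathbf N_{\alpha\beta}=0$ otherwise. The rows belonging to predictor $j$ have total squared norm at most $\|m-E_jm\|^2\le R^2/p$.

Let $\mathbf N_A$ keep the rows belonging to $A$ and the columns involving only $A^c$. Bessel's inequality in $z$ gives $\mathbf N_A\mathbf N_A^\top\preceq K\,E(g^{z,l}\otimes g^{z,l})$. If $A$ contains each predictor independently with probability $1/2$, then (4.6) and boundedness give $Ee_{D+1}(\mathbf N_A\mathbf N_A^\top)\to0$.

Now $e_{D+1}(\mathbf N\mathbf N^\top)$ is the sum of the squared minors of $\mathbf N$ of order $D+1$. Call a minor clean if none of its row predictors occurs in any of its columns. A clean minor survives in $\mathbf N_A$ with probability at least $2^{-k_0(D+1)}$. So the clean minors contribute $o(1)$.

The other minors contribute at most $C\sum\prod_i\mathbf N_{\alpha_i\beta_i}^2$, summed over tuples in which $j(\alpha_i)$ occurs in $\beta_{i'}$ for some $i\ne i'$. Summing first over $(\alpha_i,\beta_i)$ bounds this by $Ck_0/p$. Hence $e_{D+1}(\mathbf N\mathbf N^\top)\to0$.

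If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbf N\mathbf N^\top$, then $(D+1)!\,e_{D+1}\ge(\sum_{i>D}\lambda_i)^{D+1}$. Therefore
$$\sum_{i>D}\lambda_i\to0. \tag{4.7}$$
Fix $\eta>0$, and let $\mathcal V\subset\mathcal H$ be spanned by the eigenvectors with eigenvalue above $\eta$. For large $p$, $\dim\mathcal V\le D$ and $|(I-P_{\mathcal V})\mathbf N|^2\le D\eta+o(1)$.

Each of these unit eigenvectors is $v=\lambda^{-1/2}\mathbf Nw$ for a unit vector $w$. Its $j$-th component is
$$v_j(x)=\lambda^{-1/2}\sum_\beta w_\beta E\{(m_l-E_jm_l)\chi_\beta\mid X_j=x\},$$
where the sum is over the $\beta$ that do not involve $j$. Bessel's inequality gives $|v_j|\le R/\sqrt{\eta p}$. So all unit vectors in $\mathcal V$ have components $O(p^{-1/2})$.

*Step 3: reconstruction.* Since $\sum_j\|m-E_jm\|^2\le R^2$, the Hoeffding terms of order above $k_0$ have total norm at most $R/\sqrt{k_0}$.

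For a symmetric tensor $\vartheta\in\mathcal H^{\otimes k}$, let $I_k(\vartheta)=\sum\vartheta_{\alpha_1\cdots\alpha_k}\chi_{\alpha_1}\cdots\chi_{\alpha_k}$, summed over tuples from distinct predictors. Then $\|I_k(\vartheta)\|^2\le k!|\vartheta|^2$. The part of $m_l$ of order $k\le k_0$ is $I_k(\vartheta)$ for a tensor whose nonzero fibres are columns of $\mathbf N/k!$. Replace each such tensor by $P_{\mathcal V}^{\otimes k}\vartheta$. Projecting one mode at a time shows that the total squared error is at most $C(k_0)|(I-P_{\mathcal V})\mathbf N|^2$.

By polarization, $P_{\mathcal V}^{\otimes k}\vartheta$ is a combination of boundedly many tensors $v^{\otimes k}$, with unit $v\in\mathcal V$ and bounded coefficients. We now argue as in Rubin & Vitale (1980). We have $I_k(v^{\otimes k})=k!\,e_k(v_1,\ldots,v_p)$, which by Newton's identities is a fixed polynomial in the power sums $\sum_jv_j^i$. The first power sum is $v(X)$ and has bounded moments of all orders. In every $L^s$ with $s<\infty$, the second tends to one and the higher ones tend to zero. So $I_k(v^{\otimes k})$ is within $o(1)$ of a fixed polynomial in $v(X)$.

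Let $U$ collect an orthonormal basis of $\mathcal V$. We have shown that $m$ is within
$$R/\sqrt{k_0}+C(k_0)\sqrt\eta+o(1)$$
of a polynomial in $U$ with bounded degree and coefficients. All moments of $U$ are bounded. A smooth cutoff at a large fixed radius therefore gives a link of bounded slope, at an extra error of at most $\eta$. Choosing $k_0$ large and then $\eta$ small proves (b). ∎

**Proof of Theorem 2.3.** We first recall that, for centered components,
$$R^{-1}\sum_j\|u_j\|^2\le\Big\|\sum_ju_j\Big\|^2\le R\sum_j\|u_j\|^2; \tag{4.8}$$
see Guo & Zhang (2022). Indeed, after a Hermite expansion the middle term is a sum of quadratic forms in the Hadamard powers of $\Sigma$. By Schur's theorem, their eigenvalues lie between the extreme eigenvalues of $\Sigma$.

It suffices to find a vector $\bar J$, with $|\bar J|\le CL$, such that
$$|\operatorname{cov}\{F(S),U\}-\bar J^\top\operatorname{cov}(S,U)|\le CL\tau\|U\|\qquad(U\in\mathcal H). \tag{4.9}$$
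For then $\|P_{\mathcal H}F(S)-\bar J^\top S\|\le CL\tau$, and $\operatorname{cov}\{F(S),S\}S$ is the best approximation to $P_{\mathcal H}F(S)$ in the span of $S$.

Project each $s_j$ on the ball of radius $\tau$ and recenter it. By (2.1) and (4.8), this changes $S$ by at most $C\tau$ in $L^2$. So in proving (4.9) we may assume that $s_j$ and its differences are bounded by $2\tau$. By (4.2) we may replace $F$ by $\tilde F=F_{2\tau}$. By density we may take the $u_j$ bounded.

Write $Z=\Xi+\sqrt\lambda\,W$, where $\lambda=1/(2R)$ and $W\sim N(0,I_p)$ is independent of $\Xi\sim N(0,\Sigma')$, with $\Sigma'=\Sigma-\lambda I_p$. Define
$$\bar u_j(\Xi_j)=E(u_j\mid\Xi_j),\qquad\bar s_j(\Xi_j)=E(s_j\mid\Xi_j),\qquad c_j(\Xi_j)=\operatorname{cov}(s_j,u_j\mid\Xi_j).$$
Differentiating the Gaussian density gives
$$|\bar s_j'|+|\bar s_j''|\le C\tau,\qquad\|\bar u_j'\|+\|\bar u_j''\|\le C\|u_j\|,\qquad\|c_j'\|\le C\tau\|u_j\|. \tag{4.10}$$

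Put $J(\Xi)=E\{\nabla\tilde F(S)\mid\Xi\}$, so that $|J|\le CL$. Given $\Xi$, Lemma 4.2 shows that every additive function $V$ of $W$ satisfies
$$|\operatorname{cov}\{\tilde F(S),V\mid\Xi\}-J(\Xi)^\top\operatorname{cov}(S,V\mid\Xi)|\le CL\tau\operatorname{var}(V\mid\Xi)^{1/2}. \tag{4.11}$$
We use (4.11) twice. First take $V=U$. Then take $V$ linear in $W$. By Gaussian integration by parts, the second choice shows that the gradient of $E\{\tilde F(S)\mid\Xi=\xi\}$ is within $CL\tau$ of the vector $\{J(\xi)^\top\bar s_j'(\xi_j)\}_{j\le p}$.

Let $\Xi^t=t\Xi+(1-t^2)^{1/2}\Xi^*$, with $\Xi^*$ an independent copy of $\Xi$. The Gaussian covariance identity states that
$$\operatorname{cov}\{a(\Xi),b(\Xi)\}=\int_0^1E\{\nabla a(\Xi)^\top\Sigma'\nabla b(\Xi^t)\}\,dt.$$
Put
$$\Theta_t=\sum_jc_j(\Xi_j)+\sum_{j,k}\bar s_j'(\Xi_j)\Sigma'_{jk}\bar u_k'(\Xi_k^t).$$
The law of total covariance, this identity, and (4.8), (4.10) and (4.11) give
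$$\operatorname{cov}\{\tilde F(S),U\}=\int_0^1E\{J(\Xi)^\top\Theta_t\}\,dt+O(L\tau\|U\|),\qquad\operatorname{cov}(S,U)=\int_0^1E\Theta_t\,dt.$$

As in Chatterjee (2009), we bound the fluctuation of $\Theta_t$ by the Gaussian Poincaré inequality. The covariance of $(\Xi,\Xi^t)$ has operator norm at most $2R$. The derivatives of $\Theta_t$ with respect to $\Xi_j$ and $\Xi_k^t$ are
$$c_j'+\bar s_j''\sum_k\Sigma'_{jk}\bar u_k'\qquad\text{and}\qquad\bar u_k''\sum_j\bar s_j'\Sigma'_{jk}.$$
The operator norm and the absolute column sums of $\Sigma'$ are at most $R$. By (4.8) and (4.10), the squared $L^2$ norms of these derivatives sum to at most $C\tau^2\|U\|^2$. Thus $\|\Theta_t-E\Theta_t\|\le C\tau\|U\|$, and (4.9) holds with $\bar J=EJ(\Xi)$. ∎

**Proof of Theorem 2.4.** Let $\mathcal G=\mathcal G_1+\cdots+\mathcal G_p$, and let $\chi(X)$ be the vector of an orthonormal basis of $\mathcal G$. By (C6) and (4.8), $|\chi|^2\le Cpq$. The matrix Chernoff inequality (Tropp 2012) shows that
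$$\tfrac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2\qquad(g\in\mathcal G)$$
outside an event of probability at most $2pq\exp\{-cn/(pq)\}\to0$. Work outside this event, and assume also that all slice proportions exceed $1/(2R)$.

Four seminorms on $\mathcal G$ are then equivalent, by (4.8): the population standard deviation, the sample standard deviation, and the root sum of squares of the componentwise standard deviations of either kind. Write $[\,\cdot\,]$ for any of them, extended to vectors.

The residual $\xi$ from the population regression of $\phi(Y)$ on $\mathcal G$ is orthogonal to $\chi$, and $\|\xi\|\le1$. Hence $E|n^{-1}\sum_i\chi_i\xi_i^\top|^2\le Cpq/n$. The sample and population fits therefore differ by $O_P\{(pq/n)^{1/2}\}$.

Let $\Omega=\operatorname{cov}\{\phi(Y),S\}$. Let $\tilde S=\sum_jb_j\tilde f_j$, where $\tilde f_j$ is the projection of $f_{0j}$ on $\mathcal G_j$. Then $\|\tilde S-S\|\le C\rho_n$. By Theorem 2.3, the centered population fit is within $C(L\tau+\rho_n)$ of $\Omega\tilde S$. Put $\hat\Omega=\hat\Pi^{-1/2}\Omega$, and let $\mu^*$ be $\hat\Omega\tilde S$ minus its sample mean. Then $\mu^*$ is feasible, and $[\mu^{\rm LS}-\mu^*]=O_P(\delta_n)$.

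By the optimality of principal components, $\|\mu_j^0-\mu_j^{\rm LS}\|_n\le\|\mu_j^*-\mu_j^{\rm LS}\|_n$ for every $j$. So $[\mu^0-\mu^{\rm LS}]=O_P(\delta_n)$. For feasible $\mu$,
$$\mathrm{RSS}(\mu)=\mathrm{RSS}(\mu^{\rm LS})+\|\mu-\mu^{\rm LS}\|_n^2.$$
Step 3 of the algorithm thus guarantees $[\hat\mu-\mu^*]=O_P(\delta_n)$.

The sample covariance of $\tilde S$ has eigenvalues between two positive constants. By coverage, $\mu^*$ has exactly $d$ nonzero sample principal standard deviations, all bounded below. Weyl's inequality gives $P(\hat d=d)\to1$.

On this event, $\hat S=\hat O^\top\hat\mu$ for a $K\times d$ matrix $\hat O$ with orthonormal columns, and $[\hat S-\hat O^\top\hat\Omega\tilde S]=O_P(\delta_n)$. With probability tending to one, the sample covariance of $\hat S$ is bounded below, so $\hat O^\top\hat\Omega$ has a bounded inverse $M$. Then $[M\hat S-\tilde S]=O_P(\delta_n)$. The equivalence of the seminorms and the definition of $\rho_n$ give the result. ∎

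**Proof of Proposition 2.1.** Let the $X_j$ be independent and uniform on $[-1,1]$. Put $f_{0j}=\operatorname{sign}(X_j)$ and $\mathcal G_j=\operatorname{span}(1,f_{0j})$. With $k=\lfloor p/2\rfloor$, the index $U_1=k^{-1/2}\sum_{j\le k}f_{0j}$ lies in a translate of $h\mathbb Z$, where $h=2/\sqrt k$. We use two choices of a second index $U_2$ and a level $t$:

1. $U_2=k^{-1/2}\sum_{k<j\le2k}f_{0j}$ and $t=\{2\log(4n)\}^{1/2}$;
2. $U_2=f_{0p}$ and $t=1$.

In both cases $P(|U_2|>t)\le1/(2n)$. Put $\kappa=h/(4t)$. Take $\theta=\min(1,L\kappa)$ in the first case and $\theta=\kappa$ in the second, and let
$$S_0=U_1+\kappa U_2,\qquad S_1=S_0+\theta U_2.$$

Let $w$ be the $h$-periodic triangular wave of slope one that equals the signed distance to the lattice of $U_1$ whenever that distance is at most $h/4$. Then $w(S_0)=\kappa U_2$ when $|U_2|\le t$. With $\ell$ the logistic function, consider binary responses with success probabilities
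$$\ell\{S_0+(\theta/\kappa)w(S_0)\}\qquad\text{and}\qquad\ell(S_1).$$
These agree when $|U_2|\le t$, so the two samples are within total variation distance $1/2$.

After the indices are scaled to unit variance, both links have slope at most $L$, and all components are $O(p^{-1/2})$. Each success probability has the form $\ell(U_1+\zeta)$, with $\zeta$ a function of $U_2$ and $\|\zeta\|\le2$. Its mean is therefore bounded away from zero and one, and its covariance with $U_1$ is bounded below. Its covariance with $U_2$ is nonnegative in the second model, and enters the first model only through the small factor $\kappa$. This verifies (C5).

Finally, the sine of the angle between $S_0$ and $S_1$ is at least $c\theta$. Use the choice of $U_2$ that gives the larger $\theta$. ∎

## References

Beigel, R. (1994), 'When do extra majority gates help? Polylog(N) majority gates are equivalent to one', *Computational Complexity* **4**, 314–324.

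Braverman, M., Garg, S. & Woodruff, D. P. (2020), 'The coin problem with applications to data streams', *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*, 318–329.

Breiman, L. & Friedman, J. H. (1985), 'Estimating optimal transformations for multiple regression and correlation', *Journal of the American Statistical Association* **80**, 580–598.

Chatterjee, S. (2009), 'Fluctuations of eigenvalues and second order Poincaré inequalities', *Probability Theory and Related Fields* **143**, 1–40.

Cook, R. D. (1998), *Regression Graphics*, Wiley, New York.

Dembo, A., Kagan, A. & Shepp, L. A. (2001), 'Remarks on the maximum correlation coefficient', *Bernoulli* **7**, 343–350.

Efron, B. & Stein, C. (1981), 'The jackknife estimate of variance', *The Annals of Statistics* **9**, 586–596.

Guo, Z. & Zhang, C.-H. (2022), 'Extreme eigenvalues of nonlinear correlation matrices with applications to additive models', *Stochastic Processes and their Applications* **150**, 1037–1058.

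Hall, P. & Li, K.-C. (1993), 'On almost linearity of low dimensional projections from high dimensional data', *The Annals of Statistics* **21**, 867–889.

Johnson, O. (2020), 'Maximal correlation and the rate of Fisher information convergence in the central limit theorem', *IEEE Transactions on Information Theory* **66**, 4992–5002.

Johnson, O. & Barron, A. (2004), 'Fisher information inequalities and the central limit theorem', *Probability Theory and Related Fields* **129**, 391–409.

Kolmogorov, A. N. (1957), 'On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition', *Doklady Akademii Nauk SSSR* **114**, 953–956.

Li, K.-C. (1991), 'Sliced inverse regression for dimension reduction', *Journal of the American Statistical Association* **86**, 316–327.

Rubin, H. & Vitale, R. A. (1980), 'Asymptotic distribution of symmetric statistics', *The Annals of Statistics* **8**, 165–170.

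Schmidt-Hieber, J. (2021), 'The Kolmogorov–Arnold representation theorem revisited', *Neural Networks* **137**, 119–126.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Wang, T., Guo, X., Zhu, L. & Xu, P. (2014), 'Transformed sufficient dimension reduction', *Biometrika* **101**, 815–829.

Wang, T. & Zhu, L. (2018), 'Flexible dimension reduction in regression', *Statistica Sinica* **28**, doi:10.5705/ss.202016.0080.

Wang, Z., Nichani, E. & Lee, J. D. (2024), 'Learning hierarchical polynomials with three-layer neural networks', *International Conference on Learning Representations*.
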